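\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\eneg}{\mathbf{not}\,}
\newcommand{\M}{\mathbf{M}}
\newcommand{\AS}{\mathit{AS}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\vI}{\mathbf{I}}
\newcommand{\vU}{\mathbf{U}}
\newcommand{\vV}{\mathbf{V}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vZ}{\mathbf{Z}}
\newcommand{\SP}[1]{\Sigma^P_{#1}}
\newcommand{\PP}[1]{\Pi^P_{#1}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\Sat}{\mathit{Sat}}

\title{Minimizing Ground Epistemic Logic Programs under\\
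Uniform World View Equivalence is $\SP{5}$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform equivalence says when one Epistemic Logic Program (ELP) can stand in
for another on every set of input facts. One reason for its introduction was
module optimization, but the known complexity results concern the task of
checking a replacement that is already given. How hard is it to find a small
one? We answer this question for ground programs in which all atoms are
visible, measuring size by length or by number of rules. Deciding whether a
replacement of a given size exists is $\SP{5}$-complete if world views must be
preserved, $\SP{4}$-complete if candidate world views must be preserved, and
$\SP{3}$-complete for plain disjunctive logic programs. Without disjunction,
each problem is complete for the level below. In all six cases, and for every
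$0<\varepsilon<1/2$, it is hard for the same class to distinguish programs of
length $N$ that can be shrunk to length $N^{\varepsilon}$ from programs that
need $N^{1-\varepsilon}$ rules. Hence, unless the polynomial hierarchy
collapses, a polynomial-time optimizer cannot guarantee much more than leaving
its input unchanged, even if equivalence tests are free.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Epistemic Logic Programs (ELPs) \cite{Gelfond91,ShenE16} enrich Answer Set
Programming (ASP) with operators that inspect a whole collection of answer
sets. For instance, $\M a$ states that the atom $a$ holds in some member of the
collection. In the semantics of Shen and Eiter \cite{ShenE16}, one guesses the
values of the epistemic literals. A guess that is confirmed by the resulting
answer sets gives a \emph{candidate world view} (CWV), and the CWVs with
maximal guesses are the \emph{world views} (WVs).

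Faber, Morak, and Woltran \cite{FaberMW19u} carried uniform equivalence
\cite{Sagiv88,EiterF03} over to this language. Two ELPs are uniformly
CWV-equivalent (WV-equivalent) if no set of added facts makes their CWVs (WVs)
differ. They showed that the two notions are distinct, that both are weaker
than strong equivalence \cite{FaberMW19s}, and that testing them is
$\PP{3}$-complete and $\PP{3}$-hard, respectively. As a motivation they name
module optimization. There, a weaker notion is attractive because it admits
more replacements.

\begin{example}\label{ex:running1}
Consider the rules
\[
  p \gets \M p', \neg p'; \qquad p' \gets \M p, \neg p; \qquad
  a \gets \neg p, \neg p'.
\]
The first two are a familiar test case for epistemic semantics
\cite{Kahl14,ShenE16}. There are two CWVs, $\{\{a\}\}$ and
$\{\{p\},\{p'\}\}$, and only the second is a WV. No set of added facts makes
the third rule fire in a WV. An optimizer may therefore delete this rule if it
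has to preserve WVs, but not if it has to preserve CWVs.
\end{example}

This paper determines how far such optimization can be taken. We study the
\emph{minimization problem}: given a program and a number $k$, is there a
uniformly equivalent program of size at most $k$? The replacement need not
resemble the original. A lower bound must thus exclude all small programs,
including those that use guesses and minimality checks to carry out
computations that leave no trace in their world views.

To our knowledge, the complexity of this problem has not been determined for
ELPs or for disjunctive logic programs. In ASP, there are simplification rules
that preserve uniform equivalence \cite{EiterFTW04}, and there is a procedure
that computes minimal programs under strong equivalence \cite{CabalarPV07}. The
closest lower bounds in nonmonotonic reasoning that we know of are due to
Liberatore \cite{Liberatore08}, who showed that redundancy of the background
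theory in default logic is $\SP{3}$- or $\SP{4}$-complete, depending on the
notion of equivalence. In that problem, only subsets of the given theory are
candidates. In classical logic, minimization is $\SP{2}$-complete for DNFs
\cite{Umans01} and for formulas \cite{BuchfuhrerU11,Jaakkola26}. Umans
\cite{Umans99} introduced the use of dispersers to show that problems of this
kind are $\SP{2}$-hard to approximate; see \cite{TaShmaUZ07,DickU09} for
improved factors. Our gap construction is indebted to this idea.

\paragraph{Contributions.} All results are for ground programs, with the
semantics and the equivalence notions of \cite{FaberMW19u}. In particular, no
atoms are projected away.
\begin{itemize}
\item We show that minimization of ELPs is $\SP{5}$-complete under uniform
  WV-equivalence and $\SP{4}$-complete under uniform CWV-equivalence. We also
  settle the problem for plain logic programs and for disjunction-free
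  programs (Table~\ref{tab:levels}).
\item In each case, hardness persists for the gap between $N^{\varepsilon}$ and
  $N^{1-\varepsilon}$, where $N$ is the length of the input. As the optimum
  never exceeds $N$, these exponents are best possible.
\item The hardness comes from the savings that each notion adds to the next
  stronger one. Our instances for WVs cannot be shrunk below
  $N^{1-\varepsilon}$ rules under uniform CWV-equivalence. Our instances for
  CWVs cannot be shrunk below this bound under strong equivalence, and they
  contain just one occurrence of an epistemic literal.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & logic programs & ELPs, CWVs & ELPs, WVs\\
\midrule
disjunction-free & $\SP{2}$ & $\SP{3}$ & $\SP{4}$\\
general          & $\SP{3}$ & $\SP{4}$ & $\SP{5}$\\
\bottomrule
\end{tabular}
\caption{Minimization under uniform equivalence. All entries are completeness
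results.}
\label{tab:levels}
\end{table}

\paragraph{Organization.} Section~\ref{sec:preliminaries} fixes notation and
states the known results that we use. Section~\ref{sec:replacements} defines
the minimization problem and constructs programs whose replacements are
governed by the DNFs of a partial Boolean function.
Section~\ref{sec:complexity} proves the complexity results, and
Section~\ref{sec:conclusions} closes with open questions.

\section{Preliminaries}\label{sec:preliminaries}

\paragraph{Answer Set Programming (ASP).} A \emph{logic program} is a finite
set of rules $a_1\vee\dots\vee a_l \gets \beta_1,\dots,\beta_k$, where the
$a_i$ are propositional atoms and each body element $\beta_i$ has the form $a$,
$\neg a$, or $\neg\neg a$. An empty head is written $\bot$. A program is
\emph{disjunction-free} if $l\le 1$ in all its rules. We identify a set of
atoms with the corresponding interpretation and with the corresponding set of
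facts. The \emph{GL-reduct} $\Pi^Y$ drops every rule with a negated body
element that is false in $Y$, and drops the negated body elements from the
other rules. A model $Y$ of $\Pi$ is an \emph{answer set}, written
$Y\in\AS(\Pi)$, if no proper subset of $Y$ is a model of $\Pi^Y$
\cite{LifschitzTT99}. We use two standard facts.
\begin{description}
\item[Support.] If $a\in Y\in\AS(\Pi)$, then $Y$ satisfies the body of a rule
  of $\Pi$ that has $a$ in its head.
\item[Splitting \cite{LifschitzT94,Ferraris05}.] Let $A$ be a set of atoms that
  contains all atoms of $\Pi_1$ and no head atom of $\Pi_2$. Then
  $\AS(\Pi_1\cup\Pi_2)=\bigcup_{Y\in\AS(\Pi_1)}\AS(\Pi_2\cup Y)$. The members
  of $\AS(\Pi_2\cup Y)$ coincide with $Y$ on $A$. We call them the
  \emph{extensions} of $Y$.
\end{description}

\paragraph{Epistemic Logic Programs.} We use the semantics of \cite{ShenE16} in
the form given in \cite{FaberMW19u}. A \emph{literal} is an atom $a$ or its
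negation $\neg a$, and an \emph{epistemic literal} has the form $\eneg\ell$ for
a literal $\ell$. An \emph{ELP} $\Pi=(\calA,\calE,\calR)$ consists of a finite
set $\calA$ of atoms, a set $\calE$ of epistemic literals over $\calA$, and a
finite set $\calR$ of rules over $\calA$ whose bodies may also contain $\xi$
and $\neg\xi$ for $\xi\in\calE$. Unions are taken componentwise. When we
specify an ELP by its rules, $\calE$ is the set of epistemic literals that
occur in them. Body elements $\neg\neg a$ are permitted, but none of the
programs that we construct contains one.

A \emph{guess} is a set $\Phi\subseteq\calE$. The logic program $\Pi^\Phi$
results from replacing each $\eneg\ell\in\Phi$ by $\top$ and each other
$\eneg\ell$ by $\neg\ell$. Here $\neg\top$ is false, and $\neg\neg\neg a$ is
read as $\neg a$. The set $\calM=\AS(\Pi^\Phi)$ is a \emph{CWV} of $\Pi$, with
guess $\Phi$, if
\[
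  \calM\neq\emptyset \quad\text{and}\quad
  \Phi=\{\eneg\ell\in\calE \mid \ell\text{ is false in some }Y\in\calM\}.
\]
Thus a CWV determines its guess. It is a \emph{WV} if no CWV of $\Pi$ has a
guess that properly contains $\Phi$. For $W\in\{\mathrm{CWV},\mathrm{WV}\}$ we
speak of \emph{$W$-views}.

We abbreviate $\eneg\neg a$ by $\M a$. If $\M a\in\Phi$, the body elements
$\M a$ and $\neg\M a$ become true and false in $\Pi^\Phi$. Otherwise they
become $\neg\neg a$ and $\neg a$.

\paragraph{Uniform and Strong Equivalence.} Logic programs $\Pi_1,\Pi_2$ are
\emph{uniformly equivalent} if $\AS(\Pi_1\cup D)=\AS(\Pi_2\cup D)$ for every
finite set $D$ of facts. ELPs $\Pi_1,\Pi_2$ are \emph{uniformly $W$-equivalent}
if $\Pi_1\cup D$ and $\Pi_2\cup D$ have the same $W$-views for every such $D$.
Each ELP is evaluated with its own set $\calE$. Two ELPs are \emph{strongly
equivalent} if they have the same CWVs after the addition of an arbitrary ELP
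\cite{FaberMW19s}.

\paragraph{Formulas.} A \emph{term} is a conjunction of literals over distinct
atoms, and a \emph{DNF} is a set of terms, read disjunctively. Two formulas
over $\vZ$ \emph{agree on} $R\subseteq 2^{\vZ}$ if they have the same value in
every $z\in R$. A \emph{$\Pi_j$-formula} is a Boolean circuit preceded by $j$
alternating quantifier blocks, the first of them universal. If its free
variables lie in $\vZ$, it defines a subset of $2^{\vZ}$. Hardness always
refers to polynomial-time many-one reductions.

\paragraph{Codes and Extractors.} We need list decoding of Reed--Solomon codes
and explicit randomness extractors.

\begin{theorem}[\cite{Sudan97,GuruswamiS99}]\label{thm:decoding}
Given a finite field $\mathbb F$, a set $T\subseteq\mathbb F^2$, and integers
$1\le n<|\mathbb F|$ and $t>\sqrt{n|T|}$, one can list all polynomials over
$\mathbb F$ of degree at most $n$ whose graphs contain at least $t$ points of
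$T$, in deterministic time polynomial in $|\mathbb F|$.
\end{theorem}

\begin{theorem}[{\cite[Theorem~1.5]{GuruswamiUV09}}]\label{thm:extractor}
There is an integer $\kappa\ge1$ with the following property. For all integers
$k\ge1$ and $s\ge 2k$ and all $0<\eta<1/2$, there is a function
$\Ext\colon\{0,1\}^s\times\{0,1\}^d\to\{0,1\}^k$ with
$d\le\kappa\log_2(s/\eta)$, computable in time polynomial in $s$ and $1/\eta$,
such that the following holds. If $y$ is uniform on a set of at least $2^{2k}$
strings and $i$ is independent and uniform on $\{0,1\}^d$, then $\Ext(y,i)$ has
statistical distance at most $\eta$ from the uniform distribution.
\end{theorem}

\section{Small Replacements for ELPs}\label{sec:replacements}

We write $|\Pi|$ for the number of rules of $\Pi$. The \emph{length} $\|\Pi\|$
is $|\Pi|$ plus the number of occurrences of atoms in the rules. By \emph{size}
we mean either of these two measures.

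\begin{definition}\label{def:minimization}
A \emph{setting} is a cell of Table~\ref{tab:levels}. It specifies a class of
programs and a notion of uniform equivalence. Its \emph{level} is the number
$m$ such that the cell contains $\SP{m}$. Its \emph{minimization problem} is to
decide, given a program $\Pi$ of the class and an integer $k$, whether the
class contains an equivalent program of size at most $k$.
\end{definition}

The replacement may use any atoms and any epistemic literals. New atoms,
however, bring no advantage, because they can be supplied as facts.

\begin{lemma}\label{lem:fresh}
In each setting, if $\Pi'$ is equivalent to $\Pi$, then so is a program of the
class that uses only atoms of $\Pi$ and is no larger than $\Pi'$ in either
measure.
\end{lemma}

\begin{proof}
We treat logic programs as ELPs with $\calE=\emptyset$. Let $f$ be an atom of
$\Pi'$ but not of $\Pi$. Obtain $\Pi''$ from $\Pi'$ by setting $f$ to true, as
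follows. Delete the rules that have $f$ in the head, or one of $\neg f$,
$\eneg f$, $\neg\M f$ in the body. Then delete the remaining body elements over
$f$, and remove $f$ and its epistemic literals from the domains.

Let $f\notin D$. The guess of a CWV of $\Pi'\cup D\cup\{f\}$ never contains
$\eneg f$, and it contains $\M f$ if this literal is in the domain. Guesses of
this kind correspond to the guesses for $\Pi''$ by a bijection that preserves
inclusion in both directions. Corresponding reducts of $\Pi'\cup D\cup\{f\}$
and $\Pi''\cup D$ have the same answer sets up to $f$. So the $W$-views of
$\Pi''\cup D$ arise from those of $\Pi'\cup D\cup\{f\}$ by erasing $f$. The
$W$-views of $\Pi\cup D$ arise from those of $\Pi\cup D\cup\{f\}$ in the same
way. Hence $\Pi''\cup D$ and $\Pi\cup D$ have the same $W$-views. As neither
program mentions $f$, this remains true when $f$ is added to $D$. Repeating the
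step removes all new atoms.
\end{proof}

For lower bounds, we want to force every replacement to spell out a DNF $G$.
The obvious attempt is to derive an atom $a$ exactly on the inputs that satisfy
$G$, and to count the rules that support $a$. For ELPs, this fails.

\begin{example}\label{ex:selfsupport}
Take the rule $a\gets\M a$ and the constraints
$\bot\gets a,\neg z_i,\neg z_i'$ for $1\le i\le n$. Add a set $z$ of facts over
the atoms $z_i,z_i'$. The only CWV is $\{z\cup\{a\}\}$ if $z$ satisfies
$\bigwedge_i(z_i\vee z_i')$, and it is $\{z\}$ otherwise. So $n+1$ rules
suffice, although every DNF for this condition has at least $2^n$ terms.
\end{example}

In this example, the work is done by the choice of the guess. We will therefore
record the value of $G$ in a part of the view that no epistemic literal can
detect. We also need a way to make this value irrelevant on some inputs, as
happened to the third rule in Example~\ref{ex:running1}.

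\begin{definition}\label{def:filter}
Let $\vZ$ and $H$ be disjoint sets of atoms, and let $R\subseteq 2^{\vZ}$. An
ELP $Q$ over $\vZ\cup H$ is a \emph{$W$-filter for $R$} if no atom of $\vZ$
occurs in a head and, for all $z\subseteq\vZ$,
\begin{enumerate}
\item if $z\in R$, then $\{z\}$ is a $W$-view of $Q\cup z$; and
\item if $z\notin R$, then $z$ is not a member of any $W$-view of $Q\cup z$.
\end{enumerate}
\end{definition}

Let $O$ consist of the following seven rules over five new atoms:
\[
  b_i\gets\neg\overline{b}_i;\qquad \overline{b}_i\gets\neg b_i;\qquad
  a\gets\neg b_i \qquad (i=1,2);\qquad\qquad \overline{b}_1\gets\neg a .
\]
The program $O\cup\{a\}$ has four answer sets. Each consists of $a$, one of
$b_1,\overline{b}_1$, and one of $b_2,\overline{b}_2$. The answer sets of $O$
are the same, except that $J^*=\{a,b_1,b_2\}$ is missing. Moreover, $O\cup D$
has an answer set for every set $D$ of facts: add $\overline{b}_i$ and $a$ to
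$D$ for each $i$ with $b_i\notin D$, and then add $\overline{b}_1$ if $a$ is
still absent.

For a filter $Q$ with $H=\{h_1,\dots,h_k\}$ and a DNF $G$ over $\vZ$, define
\[
  Q[G] \;=\; Q\;\cup\; O\;\cup\;
  \{\,a\gets t,\neg h_1,\dots,\neg h_k \mid t\in G\,\}.
\]

\begin{proposition}\label{prop:transfer}
Let $Q$ be a $W$-filter for $R$, and let $G$ and $G'$ be DNFs over $\vZ$.
\begin{enumerate}
\item If $G$ and $G'$ agree on $R$, then $Q[G]$ and $Q[G']$ are uniformly
  $W$-equivalent.
\item If an ELP $\Pi'$ is uniformly $W$-equivalent to $Q[G]$, then $G$ agrees
  on $R$ with a conjunction of seven DNFs that have at most $|\Pi'|$ terms
  each.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $D$ be any set of facts, and let $D_0=D\cap(\vZ\cup H)$. For a guess
$\Phi$, split $(Q[G]\cup D)^\Phi$ at $\vZ\cup H$, with lower part
$(Q\cup D_0)^\Phi$. The extensions of an answer set $Y$ of the lower part form
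the set
\begin{equation}\label{eq:extensions}
\begin{cases}
  \AS(O\cup D\cup Y\cup\{a\}) & \text{if } Y\cap H=\emptyset \text{ and }
    Y\models G,\\
  \AS(O\cup D\cup Y) & \text{otherwise.}
\end{cases}
\end{equation}
This set is never empty, and all epistemic literals of $Q[G]$ are over
$\vZ\cup H$. Therefore the same guesses give CWVs of $Q[G]\cup D$ and of
$Q\cup D_0$, and so the same guesses give WVs. Thus the $W$-views of
$Q[G]\cup D$ arise from those of $Q\cup D_0$ by replacing each member with all
its extensions.

\smallskip\noindent(1) Let $Y$ be a member of a $W$-view of $Q\cup D_0$. If $Y$
meets $H$, then (\ref{eq:extensions}) does not depend on $G$. Otherwise
$D_0\subseteq Y\subseteq\vZ$, and support gives $Y=D_0$. By the second filter
condition, $Y\in R$. So (\ref{eq:extensions}) is the same for $G$ and $G'$.

\smallskip\noindent(2) For $z\in R$, put $Y_z=z\cup J^*$ and
$\calM_z^+=\{z\cup J\mid J\in\AS(O\cup\{a\})\}$. Let $\calM_z=\calM_z^+$ if
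$z\models G$, and $\calM_z=\calM_z^+\setminus\{Y_z\}$ otherwise. By the first
filter condition, $\calM_z$ is a $W$-view of $Q[G]\cup z$, and $\calM_z^+$ is a
$W$-view of $Q[G]\cup z\cup\{a\}$. Hence these sets are CWVs of $\Pi'\cup z$
and $\Pi'\cup z\cup\{a\}$, respectively.

In both views, the atoms of $z\cup\{a\}$ are true in all members, the four
atoms $b_i,\overline{b}_i$ take both values, and all other atoms are false in
all members. So the two views have the same guess $\Phi_z$, whichever epistemic
literals $\Pi'$ uses. Write $P_z=(\Pi')^{\Phi_z}$. Since $Y_z\in\calM_z^+$, the
set $Y_z$ is a model of $P_z$. Since $\calM_z=\AS(P_z\cup z)$, we obtain
\begin{equation}\label{eq:seven}
  z\models G \iff Y_z\in\AS(P_z\cup z) \iff
  z\cup J\not\models P_z^{Y_z}\ \text{ for all } J\subsetneq J^* .
\end{equation}

Fix $J$ and a rule $r$ of $\Pi'$. Consider the statement that $r$ survives in
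$P_z^{Y_z}$ and is violated there by $z\cup J$. It is a conjunction of one
condition for each head atom and each body element of $r$. Each condition
concerns a single atom $v$. It depends only on the value of $v$ in $z\cup J$,
on its value in $Y_z$, and on the epistemic literals over $v$ in $\Phi_z$. If
$v\in\vZ$, these data are determined by whether $v\in z$. If $v\notin\vZ$, they
are the same for all $z\in R$. So, on $R$, the statement is either always false
or equivalent to a term over $\vZ$. The disjunction over all $r$ is a DNF with
at most $|\Pi'|$ terms. There are seven choices of $J$, and (\ref{eq:seven})
gives the claim.
\end{proof}

\begin{example}\label{ex:running2}
Let $Q$ consist of the first two rules of Example~\ref{ex:running1}, and let
$\vZ$ be a set of $n$ further atoms. Then $Q$ is a WV-filter for $\emptyset$
and a CWV-filter for $2^{\vZ}$. Let $G$ be a DNF for the parity of $\vZ$. The
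program $Q[G]$ is uniformly WV-equivalent to $Q\cup O$, which has nine rules.
In contrast, every uniformly CWV-equivalent ELP $\Pi'$ satisfies
$|\Pi'|^7\ge 2^{n-1}$, because multiplying out its seven DNFs gives a DNF for
parity.
\end{example}

We next build filters for complicated sets $R$, starting from the saturation
technique of Eiter and Gottlob \cite{EiterG95}. Let $C$ be a circuit with
inputs $\vI\cup\vV$. After pushing negations to the inputs, we may assume that
it consists of input gates labelled by literals and of binary AND and OR gates.
Introduce a new atom for each gate. Let $\Gamma$ be the set of these atoms, let
$o$ be the output gate, and let $g_v,g_{\neg v}$ be the two input gates of
$v\in\vV$. The program $\Sat(C)$ has the following rules:
\begin{itemize}
\item $g\gets\ell$ for each input gate $g$ labelled by a literal $\ell$ over
  $\vI$;
\item $g_v\vee g_{\neg v}$ for each $v\in\vV$;
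\item $g\gets g_1,g_2$ for each gate $g=g_1\wedge g_2$, and both $g\gets g_1$
  and $g\gets g_2$ for each gate $g=g_1\vee g_2$;
\item $g\gets o$ for each $g\in\Gamma$.
\end{itemize}
It is disjunction-free if $\vV=\emptyset$. For every $I\subseteq\vI$,
\begin{equation}\label{eq:saturation}
  \forall\vV\,C(I,\vV) \iff \text{no $Y$ with }
  I\subseteq Y\subsetneq I\cup\Gamma \text{ is a model of }
  \Sat(C)^{I\cup\Gamma}.
\end{equation}
Indeed, such a model omits $o$. It contains the true input gates of some
assignment to $\vV$, hence all gates that are true under this assignment, which
therefore falsifies $C$. Conversely, $I$ and the true gates of a falsifying
assignment form such a model.

For $\vU\subseteq\vI$, let $P(C)$ consist of $\Sat(C)$, the constraint
$\bot\gets\neg o$, and the rules $u\gets\neg\overline{u}$ and
$\overline{u}\gets\neg u$ for $u\in\vU$. By splitting and
(\ref{eq:saturation}), for $I\subseteq\vI\setminus\vU$ the program $P(C)\cup I$
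has an answer set iff $\exists\vU\,\forall\vV\,C(I,\vU,\vV)$ holds. Finally,
for a program $P$ and an atom $e$, let $e\cdot P$ result from adding $e$ to
every rule body of $P$.

\begin{proposition}\label{prop:filters}
Let $R\subseteq 2^{\vZ}$ be given by a $\Pi_j$-formula. The following can be
constructed in polynomial time.
\begin{enumerate}
\item For $j\in\{1,2\}$, a CWV-filter $Q$ for $R$ that has one occurrence of an
  epistemic literal and is disjunction-free if $j=1$. Adding one constraint
  turns $Q$ into a CWV-filter for $2^{\vZ}$.
\item For $j\in\{2,3\}$, a WV-filter $Q$ for $R$ that is disjunction-free if
  $j=2$. The same program is a CWV-filter for $2^{\vZ}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Write $R$ as $\neg\exists\vU\,\forall\vV\,C(\vZ,\vU,\vV)$, with
$\vV=\emptyset$ if $j=1$. Let
\[
  Q=\{e\gets\M e\}\cup e\cdot P(C),
\]
and fix $z\subseteq\vZ$. Under the empty guess, the first rule becomes
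$e\gets\neg\neg e$. The answer sets of $(Q\cup z)^\emptyset$ are therefore $z$
and the sets $Y\cup\{e\}$ with $Y\in\AS(P(C)\cup z)$. They form a CWV with
this guess iff none of them contains $e$, that is, iff $z\in R$. In that case
the CWV is $\{z\}$. Under the guess $\{\M e\}$, all answer sets contain $e$, so
$z$ is not among them. Hence $Q$ is a CWV-filter for $R$. After adding
$\bot\gets e$, the empty guess gives the CWV $\{z\}$ for every $z$.

\smallskip\noindent(2) We obtain one more quantifier from the maximality of
guesses, an idea that goes back to the analysis of query answering in
\cite{ShenE16}. Write $R$ as
$\forall\vX\,\exists\vU\,\forall\vV\,C(\vZ,\vX,\vU,\vV)$, with $\vV=\emptyset$
if $j=2$. Let $Q$ consist of $e\cdot P(C)$ and the rules
\begin{align}
  p &\gets \M p',\neg p'; & p' &\gets \M p,\neg p; \label{r:switch}\\
  x &\gets p,\neg\M\overline{x}; &
  \overline{x} &\gets p,\neg\M x \qquad (x\in\vX); \label{r:guess}\\
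  e &\gets p,\M e; & \bot &\gets p',\M e. \label{r:test}
\end{align}
Let $K=\{p,p',e\}\cup\{x,\overline{x}\mid x\in\vX\}$. We identify a guess
$\Phi$ with the set of all $h\in K$ such that $\M h\in\Phi$. The guess of a CWV
$\calM$ is then $K\cap\bigcup\calM$. Fix $z\subseteq\vZ$.

Under the empty guess, both bodies in (\ref{r:switch}) are contradictory. By
support, $z$ is then the only answer set. So $\{z\}$ is a CWV of $Q\cup z$, and
$Q$ is a CWV-filter for $2^{\vZ}$.

Now let $\calM$ be a CWV of $Q\cup z$ with guess $\Phi\ne\emptyset$. Some
member of $\calM$ meets $K$, and by support it contains $p$ or $p'$. The atom
$p$ can be supported only if $p'\in\Phi$, and $p'$ only if $p\in\Phi$. It
follows that both are in $\Phi$. The rules (\ref{r:switch}) thus become
$p\gets\neg p'$ and $p'\gets\neg p$, so that $z\notin\calM$. As some member
contains $p'$, the constraint in (\ref{r:test}) forces $e\notin\Phi$. Next, let
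$x\in\vX$. If both $x$ and $\overline{x}$ were in $\Phi$, neither could be
supported. If neither were in $\Phi$, a member containing $p$ would violate
(\ref{r:guess}). Hence, for some $X\subseteq\vX$,
\[
  \Phi=\Phi_X:=\{p,p'\}\cup X^*, \qquad\text{where }
  X^*=X\cup\{\overline{x}\mid x\in\vX\setminus X\}.
\]

For any $X\subseteq\vX$, splitting shows that the answer sets of
$(Q\cup z)^{\Phi_X}$ are
\[
  z\cup\{p'\},\qquad z\cup\{p\}\cup X^*,\qquad
  Y\cup\{p,e\}\cup X^* \quad\text{for } Y\in\AS(P(C)\cup z\cup X).
\]
They form a CWV with guess $\Phi_X$ iff there is no answer set of the third
kind, that is, iff $\exists\vU\,\forall\vV\,C(z,X,\vU,\vV)$ fails. So a CWV
with a nonempty guess exists iff $z\notin R$. Consequently, $\{z\}$ is a WV iff
$z\in R$. We have seen that no other CWV contains $z$.
\end{proof}

Logic programs need a separate construction, in which the minimality check
plays the role of the filter.

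\begin{proposition}\label{prop:asp}
Let $R\subseteq 2^{\vZ}$ be given by a $\Pi_j$-formula with $j\in\{0,1\}$. For
each DNF $G$ over $\vZ$ one can construct in polynomial time a logic program
$L[G]$, disjunction-free if $j=0$, such that the following holds.
\begin{enumerate}
\item If $G$ and $G'$ agree on $R$, then $L[G]$ and $L[G']$ are uniformly
  equivalent.
\item If a logic program $\Pi'$ is uniformly equivalent to $L[G]$, then $G$
  agrees on $R$ with a DNF that has at most $|\Pi'|$ terms.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $R$ as $\forall\vV\,C(\vZ,\vV)$, with $\vV=\emptyset$ if $j=0$. Put
$H=\Gamma\cup\{a\}$ and
\[
  L[G]=a\cdot\Sat(C)\;\cup\;\{a\gets g\mid g\in\Gamma\}\;\cup\;
  \{\bot\gets\neg o\}\;\cup\;\{a\gets t\mid t\in G\}.
\]
Let $D$ be a set of facts and $z=D\cap\vZ$. Every model of $L[G]$ contains $o$,
hence $a$, hence all of $H$. By support, the only possible answer set of
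$L[G]\cup D$ is the model $Y=D\cup H$. Consider the sets $Y'$ with
$D\subseteq Y'\subsetneq Y$ that are models of $L[G]^Y$.

The sets $Y'$ that contain $a$ do not depend on $G$. By (\ref{eq:saturation}),
there are none if $z\in R$, and there is one if $z\notin R$ and
$D\cap H=\emptyset$. A set $Y'$ without $a$ must be disjoint from $H$, so it
exists iff $D\cap H=\emptyset$ and $z\not\models G$. We conclude the following.
\begin{enumerate}
\item[(a)] If $D\cap H\neq\emptyset$, then $\AS(L[G]\cup D)$ does not depend on
  $G$, and it contains $Y$ if $z\in R$.
\item[(b)] If $D\cap H=\emptyset$, then $Y$ is an answer set iff $z\in R$ and
  $z\models G$.
\end{enumerate}
This proves (1).

For (2), let $z\in R$ and $Y_z=z\cup H$. By (a), $Y_z$ is an answer set of
$\Pi'\cup z\cup\{h\}$ for every $h\in H$. So $Y_z$ is a model of $\Pi'$, and no
set strictly between $z$ and $Y_z$ is a model of $(\Pi')^{Y_z}$. By (b), it
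follows that $z\models G$ iff $z\not\models(\Pi')^{Y_z}$. For a fixed rule of
$\Pi'$, the statement that it survives in this reduct and is violated by $z$ is
again either always false or a term over $\vZ$.
\end{proof}

\section{Complexity of ELP Minimization}\label{sec:complexity}

We can now state our main results.

\begin{theorem}\label{thm:complete}
In each setting of level $m$, and for both size measures, the minimization
problem is $\SP{m}$-complete. In particular, for ground ELPs it is
$\SP{5}$-complete under uniform WV-equivalence and $\SP{4}$-complete under
uniform CWV-equivalence.
\end{theorem}

\begin{theorem}\label{thm:gap}
Fix a setting of level $m$ and a number $0<\varepsilon<1/2$. Given a program
$\Pi$ of the setting with $\|\Pi\|=N$, it is $\SP{m}$-hard to distinguish the
following cases.
\begin{description}
\item[Yes:] some equivalent program of the setting has length at most
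  $N^{\varepsilon}$.
\item[No:] every equivalent program of the setting has at least
  $N^{1-\varepsilon}$ rules, even if disjunction is allowed in it.
\end{description}
Moreover, all instances $\Pi$ produced by the reduction have the following
properties.
\begin{enumerate}
\item In the WV settings, every ELP that is uniformly CWV-equivalent to $\Pi$
  has at least $N^{1-\varepsilon}$ rules.
\item In the CWV settings, every ELP that is strongly equivalent to $\Pi$ has
  at least $N^{1-\varepsilon}$ rules, and $\Pi$ has only one occurrence of an
  epistemic literal.
\end{enumerate}
\end{theorem}

In view of Section~\ref{sec:replacements}, we need a set $R$ and a DNF $G$ such
that finding a short DNF that agrees with $G$ on $R$ is two levels harder than
deciding $R$. For a large gap, the formula for $R$ must also be much shorter
than $G$. This is why the exponent $\alpha$ in the next lemma may not depend on
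$c$.

\begin{lemma}\label{lem:core}
For each $j\ge0$ there is a constant $\alpha$ such that, for each integer
$c\ge5$, the instances of a $\SP{j+2}$-complete problem can be mapped in
polynomial time to
\begin{itemize}
\item an integer $q\ge14$ and a set $\vZ$ of at most $q^\alpha$ atoms,
\item a $\Pi_j$-formula of size at most $q^\alpha$ that defines a set
  $R\subseteq2^{\vZ}$, and
\item a DNF $G$ over $\vZ$ with at most $q^c$ terms,
\end{itemize}
with the following properties.
\begin{enumerate}
\item For yes-instances, some DNF with $q$ terms agrees with $G$ on $R$.
\item For no-instances, every conjunction of at most seven DNFs that agrees
  with $G$ on $R$ has at least $q^{c-4}$ terms in total.
\item For all instances, every conjunction of at most seven DNFs that agrees
  with $G$ on $2^{\vZ}$ has at least $q^{c-4}$ terms in total.
\end{enumerate}
\end{lemma}

The DNF will have to accept some very large subsets of a plane $\mathbb F^2$,
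and to reject those small subsets that do not contain the codeword of a
solution. A solution yields $q$ disjoint codewords, one of which fits into each
of the large sets. Without a solution, terms must be long, and an extractor
ensures that a long term accepts few of the large sets. The encoding of
witnesses by list-decodable codes is known from \cite{KumarS99}, and the
extractor plays the role of the disperser in \cite{Umans99}. We also use the
standard device of replacing bits by parities, which hides them from short
terms.

\begin{proof}
We start from the $\SP{j+2}$-complete problem of deciding
\[
  \exists\sigma\in\{0,1\}^n\;\forall u\in\{0,1\}^n\;\neg B(\sigma,u),
\]
where $B$ is a $\Pi_j$-formula. Say that $u$ \emph{refutes} $\sigma$ if
$B(\sigma,u)$ holds. By padding $\sigma$ and $u$ with unused bits, we may
assume that $B$ has size at most $n$ and that $n$ exceeds any given constant.

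Let $q$ be the least power of two greater than $n^{3\kappa}$, with $\kappa$
from Theorem~\ref{thm:extractor}, and let $s=c\log_2q$. We assume $n\ge14$ and
$n\ge s$. Let $\mathbb F$ be the field with $q$ elements, and let
$\Omega=\mathbb F^2$. Below, ``polynomial'' means bounded by a polynomial in
$q$ that does not depend on $c$.

\paragraph{Codewords.} For $\sigma\in\{0,1\}^n$ and $\theta\in\mathbb F$, let
\[
  A_{\sigma,\theta}=\Bigl\{\Bigl(x,\;\theta+\sum_{i=1}^n\sigma_ix^i\Bigr)
  \Bigm| x\in\mathbb F\Bigr\}\subseteq\Omega .
\]
For fixed $\sigma$, these $q$ sets are pairwise disjoint. Call
$T\subseteq\Omega$ \emph{sparse} if $|T|\le q^2/(2n)$. For sparse $T$, let
$\mathit{List}(T)$ be the lexicographically ordered list of all $\sigma$ such
that $A_{\sigma,\theta}\subseteq T$ for some $\theta$. Since $q>\sqrt{n|T|}$,
Theorem~\ref{thm:decoding} computes this list in polynomial time. Let $l\ge1$
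be a polynomial bound on its length. A string $w\in\{0,1\}^{nl}$
\emph{refutes} $T$ if, for each $i$, the $i$-th entry of $\mathit{List}(T)$, if
there is one, is refuted by the $i$-th block of $n$ bits of $w$. In a
no-instance, every sparse set is refuted by some $w$.

\paragraph{Test Sets.} Identify $\Omega$ with $\{0,1\}^k$ for $k=2\log_2q$, and
apply Theorem~\ref{thm:extractor} with $\eta=1/(14n)$. For $y\in\{0,1\}^s$, let
$S_y=\{\Ext(y,i)\mid i\in\{0,1\}^d\}$. Then
\begin{equation}\label{eq:small}
  |S_y|\le(14ns)^\kappa\le n^{3\kappa}<q .
\end{equation}
As $s\le n$, the set $S_y$ can be computed from $y$ in polynomial time.
Furthermore, for all $T\subseteq\Omega$,
\begin{equation}\label{eq:hit}
  |T|>\frac{q^2}{14n}\quad\Longrightarrow\quad
  |\{y\mid S_y\cap T=\emptyset\}|<q^4 .
\end{equation}
Otherwise, choose $y$ uniformly from this set of at least $q^4=2^{2k}$ strings.
Then $\Ext(y,i)$ never lies in $T$, whereas a uniform point lies in $T$ with
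probability greater than $\eta$.

\paragraph{Construction.} Let $\vZ=\Omega\cup\Lambda$, where $\Lambda$ consists
of $nl$ disjoint groups of $14s$ new atoms each. For $\lambda\subseteq\Lambda$,
let $w(\lambda)\in\{0,1\}^{nl}$ list the parities of $\lambda$ on these groups.
Let $R=R^+\cup R^-$, where, for $T\subseteq\Omega$ and
$\lambda\subseteq\Lambda$,
\begin{align*}
  T\cup\lambda\in R^+ &\iff T=\Omega\setminus S_y,
    \text{ where $y$ consists of the first $s$ bits of } w(\lambda);\\
  T\cup\lambda\in R^- &\iff T\text{ is sparse and } w(\lambda)
    \text{ refutes } T .
\end{align*}
Membership in $R$ is expressed by circuits of polynomial size together with $l$
copies of $B$, all of which occur positively. Renaming their bound variables
and merging their quantifier blocks gives a $\Pi_j$-formula of polynomial size.
Also, $|\vZ|\le q^2+14n^2l$. This determines $\alpha$. Finally, let
\[
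  G=\bigvee_{y\in\{0,1\}^s}\ \bigwedge_{\omega\in\Omega\setminus S_y}\omega .
\]
This DNF has at most $2^s=q^c$ terms, and it is true on $R^+$. By
(\ref{eq:small}), each term has more than $q^2-q$ atoms. So $G$ is false in
$T\cup\lambda$ whenever $T$ is sparse, and in particular on $R^-$.

\paragraph{Property (1).} Suppose that $\sigma$ has no refutation, and let
\[
  G'=\bigvee_{\theta\in\mathbb F}\ \bigwedge_{\omega\in A_{\sigma,\theta}}
  \omega .
\]
By (\ref{eq:small}), each $S_y$ misses one of the $q$ disjoint sets
$A_{\sigma,\theta}$. So $G'$ is true on $R^+$. If $T$ is sparse and satisfies
$G'$, then $\sigma$ is in $\mathit{List}(T)$, and no string refutes $T$. So
$G'$ is false on $R^-$.

\paragraph{Properties (2) and (3).} Let $F=F_1\wedge\dots\wedge F_h$, with
$h\le7$, be a conjunction of DNFs that agrees with $G$ as in (2) or as in (3).
Suppose that it has fewer than $q^{c-4}$ terms in total. Call a term
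\emph{wide} if it has at least $2s$ literals over $\Lambda$.

Fix $y\in\{0,1\}^s$, and choose $\lambda\subseteq\Lambda$ uniformly at random.
The string $w(\lambda)$ starts with $y$ with probability $2^{-s}$. The
probability that $\lambda$ satisfies the $\Lambda$-literals of some wide term
of $F$ is less than $q^{c-4}\,2^{-2s}<2^{-s}$. We can therefore fix $\lambda$
such that $z=(\Omega\setminus S_y)\cup\lambda$ lies in $R^+$ and satisfies no
wide term of $F$. As $z\models G$, we have $z\models F$. So $z$ satisfies terms
$t_1\in F_1,\dots,t_h\in F_h$, none of which is wide.

Let $T_i$ be the set of atoms of $\Omega$ that occur positively in $t_i$, and
let $T=T_1\cup\dots\cup T_h$. Then $T\subseteq\Omega\setminus S_y$, and hence
$T\cup\lambda$ still satisfies $t_1,\dots,t_h$. We claim that $T$ is not
sparse. Assume that it is.
\begin{itemize}
\item In the situation of (3), $T\cup\lambda$ satisfies $F$ but not $G$, a
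  contradiction.
\item In the situation of (2), some string $w$ refutes $T$. The terms
  $t_1,\dots,t_h$ mention fewer than $14s$ atoms of $\Lambda$, so each group
  has an atom that they do not mention. By changing $\lambda$ on such atoms
  only, we obtain $\lambda'$ with $w(\lambda')=w$. Then $T\cup\lambda'$ lies in
  $R^-$ and satisfies $F$ but not $G$, again a contradiction.
\end{itemize}
Thus $|T|>q^2/(2n)$, and $|T_i|>q^2/(14n)$ for some $i$. We charge $y$ to the
term $t_i$. Since $T_i\cap S_y=\emptyset$, (\ref{eq:hit}) shows that each term
is charged fewer than $q^4$ times. There are $q^c$ strings $y$, so $F$ has more
than $q^{c-4}$ terms. This contradicts our assumption.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Apply Lemma~\ref{lem:core} with $j=m-2$ and a constant $c$ to be chosen below.
In the four ELP settings, let $Q$ be the filter for $R$ from
Proposition~\ref{prop:filters}, and let $\Pi=Q[G]$. In the two other settings,
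let $\Pi=L[G]$. In each case, $j$ is the value for which the construction gives
a program of the required class.

The program consists of a part that depends only on $R$ and of one rule for
each term of the DNF. Hence there is a constant $\beta$, independent of $c$,
such that a DNF with $k\ge1$ terms gives a program of length between $k$ and
$kq^\beta$. By property~(3) of the lemma, $G$ has at least $q^{c-4}$ terms.
Therefore
\[
  q^{c-4}\le N\le q^{c+\beta}.
\]
Choose $c$ so large that $\beta+1\le\varepsilon(c-4)$ and
$c-5\ge(1-\varepsilon)(c+\beta)$. Since $q\ge14$, we obtain
\begin{equation}\label{eq:sizes}
  q^{\beta+1}\le N^\varepsilon
  \qquad\text{and}\qquad
  \tfrac17\,q^{c-4}-1\;\ge\; q^{c-5}\;\ge\; N^{1-\varepsilon}.
\end{equation}

For a yes-instance, replace $G$ by the DNF from property~(1). The resulting
program has length at most $q^{\beta+1}$. It is equivalent to $\Pi$ by part~(1)
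of Proposition~\ref{prop:transfer} or~\ref{prop:asp}. For a no-instance, let
$\Pi'$ be equivalent to $\Pi$. Part~(2) of the same proposition and
property~(2) give $7|\Pi'|\ge q^{c-4}$. In both cases, (\ref{eq:sizes}) yields
the required bound.

It remains to check the two additional properties. In the WV settings, $Q$ is
also a CWV-filter for $2^{\vZ}$. So Proposition~\ref{prop:transfer} and
property~(3) give $7|\Pi'|\ge q^{c-4}$ for every $\Pi'$ that is uniformly
CWV-equivalent to $\Pi$. In the CWV settings, let $\Pi'$ be strongly equivalent
to $\Pi$, and let $Q'=Q\cup\{\bot\gets e\}$. Then $\Pi'\cup\{\bot\gets e\}$ is
uniformly CWV-equivalent to $Q'[G]$, and $Q'$ is a CWV-filter for $2^{\vZ}$.
Hence $7(|\Pi'|+1)\ge q^{c-4}$. Again, (\ref{eq:sizes}) applies in both cases.
Finally, in the CWV settings the only epistemic literal of $\Pi$ is the one in
$e\gets\M e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
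Let $i=1$ in the disjunction-free settings and $i=2$ in the others.

\paragraph{Upper Bound.} If $k$ is at least the size of $\Pi$, we accept.
Otherwise, by Lemma~\ref{lem:fresh}, it suffices to guess a program $\Pi'$ of
size at most $k$ over the atoms of $\Pi$ and to test equivalence. As repeated
elements of a rule can be dropped, this guess has polynomial length under both
measures. So it is enough to show that non-equivalence is in $\SP{m-1}$. We
follow the guess-and-check argument of \cite{FaberMW19u}. Facts over atoms
foreign to both programs can be ignored.

Answer set checking is in P for $i=1$ and in coNP for $i=2$. Hence it is in
$\SP{i}$ to decide whether a logic program has an answer set, whether it has
one that falsifies a given literal, and whether two logic programs differ in
their answer sets. For logic programs, guessing $D$ thus places non-equivalence
in $\SP{i}=\SP{m-1}$.

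For ELPs, it follows that we can test in polynomial time with a $\SP{i}$ oracle
whether a guess gives a CWV. Testing whether it gives a WV is then in
$\PP{i+1}$. To refute equivalence, guess $D$, an ordering $\Pi_1,\Pi_2$ of the
two programs, and a guess $\Phi_1$ for $\Pi_1$. Check that $\Phi_1$ gives a
$W$-view $\calM$ of $\Pi_1\cup D$. With the $\SP{i}$ oracle, compute the set
$\Phi_2$ of those epistemic literals $\eneg\ell$ of $\Pi_2$ for which $\ell$ is
false in some member of $\calM$. Now $\calM$ fails to be a $W$-view of
$\Pi_2\cup D$ iff $\Phi_2$ gives no $W$-view of this program or
$\AS((\Pi_2\cup D)^{\Phi_2})\neq\AS((\Pi_1\cup D)^{\Phi_1})$. Altogether,
non-equivalence is in $\SP{i+1}$ for CWVs and in $\SP{i+2}$ for WVs. In both
cases this class is $\SP{m-1}$.

\paragraph{Lower Bound.} Apply Theorem~\ref{thm:gap} with $\varepsilon=1/3$,
and let $k=\lfloor N^{1/3}\rfloor$. Since $|\Pi'|\le\|\Pi'\|$ for every program
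$\Pi'$, this reduction is correct for both measures.
\end{proof}

The upper bound shows that a $\SP{m-1}$ oracle suffices to test equivalence. By
Theorem~\ref{thm:gap}, it does not suffice to find a replacement that comes
anywhere near the optimum.

\begin{corollary}\label{cor:approx}
Fix a setting of level $m$, a size measure, and constants $\delta>0$ and
$k\ge1$. Let $\mathit{opt}(\Pi)$ be the least size of a program of the setting
that is equivalent to $\Pi$. Unless the polynomial hierarchy collapses, no
deterministic polynomial-time algorithm with a $\SP{m-1}$ oracle always returns
such a program of size at most $\|\Pi\|^{1-\delta}\cdot\mathit{opt}(\Pi)^k$.
\end{corollary}

\begin{proof}
Choose $0<\varepsilon<1/2$ with $(k+1)\varepsilon<\delta$. On the yes-instances
of Theorem~\ref{thm:gap}, the output has size at most
$N^{1-\delta+k\varepsilon}<N^{1-\varepsilon}$. On the no-instances, it has size
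at least $N^{1-\varepsilon}$. So the algorithm would give $\SP{m}=\Delta^P_m$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have determined the complexity of replacing a ground ELP by a smallest
uniformly equivalent one. Disjunction, epistemic negation, and the passage from
candidate world views to world views each add one level of the polynomial
hierarchy, from the second up to the fifth. At each level, the problem stays
hard when the smallest replacement is promised to have size either at most
$N^\varepsilon$ or at least $N^{1-\varepsilon}$. The distinction between the two
notions of Faber, Morak, and Woltran thus matters for optimization in two ways.
Preserving only world views can save exponentially many rules
(Example~\ref{ex:running2}). Deciding whether large savings are possible is
$\SP{5}$-hard, even for programs that are close to optimal under uniform
CWV-equivalence.

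Two questions remain open. First, our lower bounds use the fact that all atoms
of a replacement are visible. With hidden atoms, a replacement can evaluate
circuits, and the connection to DNFs is lost. Second, we do not know the
complexity of recognizing programs that already have minimum size. For world
views this problem is in $\PP{5}$ by Theorem~\ref{thm:complete}, but our
no-instances are only known to be close to optimal.

\end{document}
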